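\documentclass[12pt]{article}
\usepackage{typearea,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\sigma(S^{d-1})}
\allowdisplaybreaks

\title{On exact concentration for stable vectors of small index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $\alpha$-stable vector in $\R^d$, let $f$ be $1$-Lipschitz for an arbitrary norm, and let $Z$ be the one-sided $\alpha$-stable variable whose L\'evy measure has the same spherical mass. Writing $m(\cdot)$ for a median, we prove that
$$P(f(X)-m(f(X))\ge x)\le P(Z-m(Z)\ge x)$$
for all $x>0$ when $\alpha\le1/4$, and for $x\ge10\,m(Z)$ when $\alpha\le1/2$. This stable analogue of the Borell--Sudakov--Tsirelson inequality is attained in every dimension. For $\alpha\le1/2$, the same comparison holds from every quantile of order at least $12/13$, and from every quantile if $f$ is nondecreasing in the directions of the jumps. A planar example in the $\ell^1$ norm shows that these last two statements fail for $1/2<\alpha<1$.

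\smallskip\noindent
{\bf AMS Subject Classification.} 60E07, 60E15, 60G52.
\end{abstract}

\section{Introduction and preliminaries}

This paper determines, for small indices, how far the known deviation inequalities for Lipschitz functions of stable vectors can be improved. Let $\|\cdot\|$ be a norm on $\R^d$ with unit sphere $S^{d-1}$, let $0<\alpha<1$, and let $\sigma$ be a finite nonzero measure on $S^{d-1}$. An $\alpha$-stable vector with L\'evy measure
$$\nu(B)=\int_{S^{d-1}}\sigma(d\xi)\int_0^\infty\ind_B(r\xi)\,r^{-1-\alpha}dr$$
can be written $X=b+\sum_iy_i$, where $(y_i)$ is a Poisson process with intensity $\nu$. The variable $Z=\sum_i\|y_i\|$ is one-sided stable, and its law depends only on $\alpha$ and $\s$. Throughout, $f:\R^d\to\R$ is $1$-Lipschitz for $\|\cdot\|$.

Houdr\'e and Marchal \cite{HM} bounded the deviation of $f(X)$ from a median by a multiple of $\s/x^\alpha$ for large $x$; see \cite{BHP} for Poisson functionals and \cite{M} for indices close to $2$. Breton and Houdr\'e \cite{BH} added bounds of order $e^{-cx^\alpha}$ on a finite range of $x$. They also treated small $x$ when $\alpha>1$, and left small $x$ open for $\alpha\le1$. These results rest on a truncation of $\nu$ and do not identify the optimal bound. The recent concentration inequality of \cite{ACDH} requires $f$ to have bounded increments. For Gaussian vectors, on the other hand, the optimal bound is given by a one-dimensional law \cite{Bo,ST}. We ask whether $Z$ plays the same role, that is, whether
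\begin{equation}\label{eq:med}
P(f(X)-m(f(X))\ge x)\le P(Z-m(Z)\ge x),
\end{equation}
and more generally whether, for a given $s>0$ and all $t\in\R$, $x>0$,
\begin{equation}\label{eq:comp}
P(f(X)>t)\le P(Z>s)\quad\Longrightarrow\quad P(f(X)>t+x)\le P(Z>s+x).
\end{equation}
When $f$ is the distance to a set and $t=0$, \eqref{eq:comp} is an isoperimetric inequality. Neither bound can be lowered: if $\sigma$ is a point mass and $f=\|\cdot-b\|$, then $f(X)=Z$.

Section \ref{sec:pos} deals with $\alpha\le1/2$. In Section \ref{sec:low}, we prove \eqref{eq:comp} when $P(Z>s)\le1/13$, and when $P(Z>s)\le1/2$ if $\alpha\le1/4$. For $\alpha\le1/4$ this gives \eqref{eq:med} for every $x>0$, so a single optimal bound covers the lower, intermediate and upper ranges. In Section \ref{sec:up}, we prove \eqref{eq:med} for $x\ge10\,m(Z)$. In Section \ref{sec:mon}, we prove \eqref{eq:comp} for every $s$ when $f$ is monotone.

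Section \ref{sec:neg} gives two examples. For $1/2<\alpha<1$ and the $\ell^1$ norm, \eqref{eq:comp} fails for all large $s$, even for monotone $f$. For the Poisson functionals of \cite{BH}, there is no nontrivial bound at small $x$. We do not settle \eqref{eq:med} for general $f$ when $1/4<\alpha\le1/2$ and $x<10\,m(Z)$.

The proofs use no truncation. We write $X$ as the value at time $Z$ of an independent $1$-Lipschitz curve, and so reduce the problem to the half-line. The one-dimensional isoperimetric profile is not convex, so the inequalities along the curves cannot simply be averaged. Each part of Section \ref{sec:pos} gets around this in a different way.

\medskip
After a translation and a dilation, we assume that $b=0$ and $\s=c:=\alpha/\Gamma(1-\alpha)$. Then $E[e^{-\theta Z}]=e^{-\theta^\alpha}$, and $Z$ has L\'evy density $\ell(r)=cr^{-1-\alpha}$. Let $G$, $g$ and $m$ be its distribution function, density and median, and put $\lambda(s)=-g'(s)/g(s)$. The function $g$ is smooth on $\R$ with bounded derivatives, is positive exactly on $(0,\infty)$, and there \cite[\S14]{Sa}
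\begin{equation}\label{eq:series}
g(s)=\frac1\pi\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\Gamma(1+j\alpha)\sin(\pi j\alpha)\,s^{-1-j\alpha},
\end{equation}
the first term being $\ell(s)$. We often use the Mecke formula \cite[Th.~4.1]{LP}: for the Poisson process $\omega=(y_i)$ and $\Phi\ge0$, $E\sum_i\Phi(y_i,\omega\setminus y_i)=\int E\Phi(y,\omega)\,\nu(dy)$. It gives
\begin{equation}\label{eq:inteq}
sg(s)=c\int_0^s(s-t)^{-\alpha}g(t)\,dt=\alpha\int_0^\infty\big(G(s)-G(s-y)\big)\ell(y)\,dy .
\end{equation}
From \eqref{eq:inteq}, and because $Z\le s$ forces every $\|y_i\|\le s$,
\begin{equation}\label{eq:easy}
g(s)\ge\ell(s)G(s),\qquad G(s)\le\exp\big(-s^{-\alpha}/\Gamma(1-\alpha)\big).
\end{equation}

\section{Stable random vector of index $\alpha\le1/2$}\label{sec:pos}

In this section $0<\alpha\le1/2$. Bosch and Simon \cite{BS} proved that $g$ is then a pointwise limit of functions $Cs^{\beta-1}\prod_{i=1}^N(1+a_is)^{-\gamma_i}$ with positive parameters. We need the following consequences, of which the first is due to Simon \cite{Si}.

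\begin{lemma}\label{lem:g}
{\rm(i)} The function $s\lambda(s)$ is nondecreasing, with limit $1+\alpha$. Hence $g$ is unimodal, $s^{1+\alpha}g(s)$ is nondecreasing, and $sg(s)\le\alpha(1-G(s))$.

{\rm(ii)} For some $s^*>0$, $\lambda$ is nondecreasing on $(0,s^*]$ and nonincreasing on $[s^*,\infty)$.

{\rm(iii)} $mg(m)<0.2144$.
\end{lemma}

\begin{proof}
For each approximating function, direct differentiation shows that $s\lambda(s)$ is nondecreasing and $s^2\lambda'(s)$ is nonincreasing. The logarithms of these functions are concave in $\log s$, so they converge locally uniformly. Both monotonicity properties therefore pass to $g$, by convergence in the sense of distributions. The limit in (i) comes from \eqref{eq:series}. Moreover, $\lambda$ is negative near $0$, is positive near $\infty$ and tends to $0$, so $\lambda'$ changes sign exactly once. This is (ii).

Let $Z_\beta$ have Laplace transform $e^{-\theta^\beta}$. Then $Z$ has the law of an independent product $TZ_{1/2}$, with $T=Z_{2\alpha}^2$. Let $G_\circ$ and $g_\circ$ be the distribution function and density of $Z_{1/2}$, and define $\psi$ by $\psi(G_\circ(s))=sg_\circ(s)$. By (i), $\psi$ is concave, so
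$$mg(m)=E\big[\psi(G_\circ(m/T))\big]\le\psi(G(m))=\psi(1/2).$$
Since $Z_{1/2}$ has the law of $1/(2N^2)$ with $N$ standard normal, $\psi(1/2)=ze^{-z^2/2}/\sqrt{2\pi}$, where $z=0.67448\ldots$ is the median of $|N|$. This equals $0.21433\ldots$
\end{proof}

The curves come from a monotone coupling of the jumps given their sum, in the spirit of Efron's theorem \cite{E} on log-concave variables.

\begin{lemma}\label{lem:curve}
There are random nondecreasing functions $R_k:(0,\infty)\to(0,\infty)$ and random unit vectors $\xi_k$, $k\ge1$, the whole family being independent of $Z$, such that $\sum_kR_k(s)=s$ for all $s$ and $(R_k(Z)\xi_k)$ is a Poisson process with intensity $\nu$. Thus
$$\gamma(s)=\sum_kR_k(s)\xi_k,\qquad\gamma(0)=0,$$
is a $1$-Lipschitz curve, and $(\gamma(Z),Z)$ has the law of $(X,Z)$.
\end{lemma}

\begin{proof}
Remove the radii $\|y_i\|$ one at a time in size-biased order. By \cite[Th.~2.1]{PPY}, the sums $T_0=Z,T_1,T_2,\dots$ of the remaining radii form a Markov chain with transition density
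$$p(s,t)=\frac{c(s-t)^{-\alpha}g(t)}{sg(s)}=\frac{c(1-t/s)^{-\alpha}g(t)}{s^{1+\alpha}g(s)},\qquad0<t<s.$$
Let $Q(s,v)$ be the quantile of order $v$ of $p(s,\cdot)$. By Lemma \ref{lem:g}(i), $p(s,t)$ is nonincreasing in $s>t$, so $Q(s,v)$ is nondecreasing in $s$.

Given $T_0=s$, the ratio $T_1/s$ has density proportional to $(1-u)^{-\alpha}g(su)$ on $(0,1)$. For $s'>s$, the function $g(s'u)/g(su)$ is nonincreasing in $u$, again by Lemma \ref{lem:g}(i). Hence $Q(s,v)/s$ is nonincreasing in $s$, and $s-Q(s,v)$ is nondecreasing.

Take uniform variables $U_k$ and vectors $\xi_k$ with law $\sigma/c$, independent of each other and of $Z$. Set
$$T_0(s)=s,\qquad T_k(s)=Q(T_{k-1}(s),U_k),\qquad R_k(s)=T_{k-1}(s)-T_k(s).$$
All these functions are nondecreasing, and $(R_k(Z)\xi_k)$ has the required law. Since $T_k(Z)\to0$, almost surely $T_k(s)\to0$ for almost every $s$, hence for every $s$. So $\sum_kR_k(s)=s$, and $\|\gamma(s')-\gamma(s)\|\le\sum_k(R_k(s')-R_k(s))=s'-s$ for $s'>s$.
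\end{proof}

\subsection{Lower and intermediate ranges for the stable deviation}\label{sec:low}

\begin{prop}\label{prop:main}
Let $p_\alpha=1/2$ if $\alpha\le1/4$, and $p_\alpha=1/13$ if $1/4<\alpha\le1/2$. Let $X$ be an $\alpha$-stable vector in $\R^d$ and let $f$ be $1$-Lipschitz. Then \eqref{eq:comp} holds for every $s$ with $P(Z>s)\le p_\alpha$. In particular, if $\alpha\le1/4$, then \eqref{eq:med} holds for every $x>0$.
\end{prop}

A union of entire curves has no boundary in the direction of the curves. We control such sets by a weighted form of the $L^1$-Poincar\'e inequality on Poisson space (compare \cite{W}). Call a bounded Borel function $H\ge0$ an \emph{upper gradient} of a Lipschitz function $h$ if, along every $1$-Lipschitz curve, the derivative of $h$ is almost everywhere at most $H$ in absolute value.

\begin{lemma}\label{lem:two}
Let $(X',Z')$ be an independent copy of $(X,Z)$. Let $h$ be bounded and Lipschitz with upper gradient $H$, and let $w\ge0$ be bounded and nonincreasing. Then
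$$E\big[|h(X)-h(X')|\,w(Z+Z')\big]\le\frac2\alpha E\big[H(X)\,Z\,w(Z+Z')\big].$$
\end{lemma}

\begin{proof}
Attach independent uniform times in $[0,1]$ to the points of both Poisson processes. Let $Y_u$ be the sum of the points of the first with time $>u$ and of the points of the second with time $\le u$. Then $Y_0=X$ and $Y_1=X'$. The path $Y$ is pure jump with finite variation, so the same is true of $h(Y)$, and $|h(X)-h(X')|\le\sum_u|h(Y_u)-h(Y_{u-})|$.

For fixed $u$, exchanging the points with time $\le u$ shows that $(Y_u,Z+Z')$ has the law of $(X,Z+Z')$. By the Mecke formula, the left-hand side of the lemma is therefore at most
\begin{align*}
&2\int E\big[|h(X+y)-h(X)|\,w(Z+Z'+\|y\|)\big]\nu(dy)\\
&\quad\le2\int\sigma(d\xi)\int_0^\infty\frac{dr}{r^{1+\alpha}}\int_0^rE\big[H(X+v\xi)\,w(Z+Z'+v)\big]dv\\
&\quad=\frac2\alpha\int\|y\|\,E\big[H(X+y)\,w(Z+Z'+\|y\|)\big]\nu(dy).
\end{align*}
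A second use of the Mecke formula gives the result.
\end{proof}

We shall apply this lemma near the origin only. Put
$$\theta=\alpha^{-1/\alpha},\qquad\zeta=E[e^{-\theta Z}]=e^{-1/\alpha},\qquad L=6/\theta,\qquad g_\theta(r)=e^{-\theta r}g(r)/\zeta .$$
Under the density $g_\theta$, the variable $\theta r$ has mean $1$ and variance $1-\alpha$. Cantelli's inequality gives $\pi_0:=\int_0^{L/2}g_\theta\ge4/5$. Let $\pi$ be the probability density $g_\theta\ind_{(0,L/2]}/\pi_0$.

\begin{lemma}\label{lem:flux}
Let $p=1-G(s)\le p_\alpha$. Put $K=g(s)+\lambda(s)G(s)$ and
$$\phi(r)=K\int_0^r\pi-\lambda(s)G(r)\quad(r\le s),\qquad\phi(r)=g(r)\quad(r>s).$$
Then $s>\max(L,s^*)$, $\lambda(s)>0$, $\phi$ is continuous and nonnegative, and
\begin{equation}\label{eq:flux}
\phi(r)+\frac{25K}{8\alpha}\,r\,g_\theta(r)\ind_{r\le L}\le g(r),\qquad r>0.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:g}(i), both $K$ and $g(s)$ are at most $\bar K=(1+\alpha-p)/s$. Set
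$$\varepsilon=\frac{\bar K}{\theta\zeta},\qquad B=e\alpha\,\Gamma(1-\alpha)\log\frac1{1-p},\qquad C=\frac{10}3\,6^\alpha\,\Gamma(1-\alpha).$$
The second inequality in \eqref{eq:easy} gives $\varepsilon\le(1+\alpha-p)B^{1/\alpha}$ and $L/s\le6(B/e)^{1/\alpha}$. We claim that $B<1$ and
\begin{equation}\label{eq:num}
(1+\alpha-p)\,B^{1/\alpha}\Big(C+\frac6{5\alpha}\Big)<1 .
\end{equation}
The quantity $B$ increases with $\alpha$ and $p$. So does the left-hand side of \eqref{eq:num}, as long as $B<1$; for the last term, note that $B^{1/\alpha}/\alpha=(B/\alpha)B^{1/\alpha-1}$. It thus suffices to check two cases.
\begin{itemize}
\item For $(\alpha,p)=(1/4,1/2)$, we have $B<0.578$ and $C<6.4$, so the left-hand side is below $0.084\times11.2<1$.
\item For $(\alpha,p)=(1/2,1/13)$, we have $B<0.193$ and $C<14.5$, so it is below $0.054\times16.9<1$.
\end{itemize}
In particular $L/s\le6e^{-2}<1$, and $\phi$ is continuous at $s$.

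Since $e^v\ind_{v\le6}\ge ev(1-v/6)$ for $v\ge0$,
$$G(L)=\zeta\int_0^Le^{\theta r}g_\theta(r)\,dr\ge e\zeta\Big(1-\frac{2-\alpha}6\Big)\ge\frac{2e\zeta}3 .$$
Also $\ell(L)=\theta/(6^{1+\alpha}\Gamma(1-\alpha))$ and $9/e<10/3$. So \eqref{eq:easy} yields $g(L)\ge\theta\zeta/C$, that is,
\begin{equation}\label{eq:gL}
\bar K\le\varepsilon C\,g(L)<g(L).
\end{equation}
Hence $g(L)>g(s)$, and $\lambda(s)>0$ by Lemma \ref{lem:g}(i). Since $\pi/g$ is nonincreasing and vanishes beyond $s$, we have $\int_0^r\pi\ge G(r)/G(s)$ for $r\le s$. As $K\ge\lambda(s)G(s)$, this gives $\phi\ge0$.

On $[L,s]$, the function $g-\phi=g-K+\lambda(s)G$ is positive at $L$ by \eqref{eq:gL}, and vanishes at $s$. Its derivative is $(\lambda(s)-\lambda(r))g(r)$. So $\lambda(r)>\lambda(s)$ for some $r<s$, which forces $s>s^*$. By Lemma \ref{lem:g}(ii), the derivative changes sign at most once on $[L,s]$, from $+$ to $-$. Therefore $g-\phi\ge0$ there, and \eqref{eq:flux} holds for $r>L$.

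Now let $r\le L$. If $g$ is nondecreasing on $(0,r]$, then
$$\phi(r)\le K\int_0^r\pi\le\frac{Kg(r)}{\pi_0\theta\zeta}\le\frac54\,\varepsilon g(r)\le\varepsilon Cg(r).$$
Otherwise $g(r)\ge g(L)$, and $\phi(r)\le K\le\varepsilon Cg(r)$ by \eqref{eq:gL}. Finally, $re^{-\theta r}\le1/(e\theta)$ and $25/(8e)<6/5$, so the second term in \eqref{eq:flux} is at most $6\varepsilon g(r)/(5\alpha)$. Now \eqref{eq:num} gives \eqref{eq:flux}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $p(t)=P(f(X)>t)$. Fix $t$ with $p:=p(t)\in(0,p_\alpha]$, and define $s$ by $1-G(s)=p$. We first show that
\begin{equation}\label{eq:dini}
\liminf_{\eta\downarrow0}\frac{p(t)-p(t+\eta)}\eta\ge g(s).
\end{equation}
The function $h=\min(1,(f-t)_+/\eta)$ has upper gradient $H=\eta^{-1}\ind_{t<f<t+\eta}$, and $E[H(X)]\le(p(t)-p(t+\eta))/\eta$. Put
$$\bar h(r)=E[h(\gamma(r))],\qquad\bar H(r)=E[H(\gamma(r))],\qquad\beta=\int\bar h\,\pi .$$
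By Lemma \ref{lem:curve}, $\bar h$ and $\bar H$ are the conditional expectations of $h(X)$ and $H(X)$ given $Z=r$, and $|\bar h'|\le\bar H$ almost everywhere.

The function $\phi$ of Lemma \ref{lem:flux} vanishes at $0$ and at $\infty$, and
$$-\phi'(r)=\lambda(s)g(r)-K\pi(r)-(\lambda(s)-\lambda(r))\,g(r)\ind_{r>s}.$$
Since $s>s^*$, the function $(\lambda(s)-\lambda(r))g(r)$ is nonnegative on $(s,\infty)$, where its integral is $\lambda(s)p-g(s)$. So, for both $u=\bar h$ and $u=1-\bar h$,
$$\int\phi\bar H\ge\int\phi u'=-\int\phi'u\ge g(s)+\lambda(s)\Big(\int ug-p\Big)-K\int u\pi .$$
As $\eta\to0$, $\int\bar hg\to p$ and $\int(1-\bar h)g\to1-p\ge p$. Thus
\begin{equation}\label{eq:radial}
\int\phi\bar H\ge g(s)-K\min(\beta,1-\beta)-o(1).
\end{equation}

Next, apply Lemma \ref{lem:two} with $w(r)=\zeta^{-2}e^{-\theta r}\ind_{r\le L}$. Its right-hand side is at most $\frac2\alpha\int_0^Lr g_\theta(r)\bar H(r)\,dr$. On the left, keep only the event $\{Z\le L/2,\ Z'\le L/2\}$. Since $h$ converges to an indicator function, what remains equals $2\pi_0^2\beta(1-\beta)+o(1)$. Using $\pi_0\ge4/5$,
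\begin{equation}\label{eq:trans}
\min(\beta,1-\beta)\le2\beta(1-\beta)\le\frac{25}{8\alpha}\int_0^Lrg_\theta(r)\bar H(r)\,dr+o(1).
\end{equation}
Combining \eqref{eq:flux}, \eqref{eq:radial} and \eqref{eq:trans} gives $E[H(X)]=\int g\bar H\ge g(s)-o(1)$, which proves \eqref{eq:dini}.

Now take any $t$, $s$, $x$ with $p(t)\le1-G(s)\le p_\alpha$. We may assume that $p(t+x)>0$. The function $G^{-1}(1-p(\cdot))$ is nondecreasing on $[t,t+x]$ and is at least $s$ at $t$. By \eqref{eq:dini}, its lower right derivative is at least $1$. So it is at least $s+x$ at $t+x$, which is \eqref{eq:comp}. For \eqref{eq:med}, take $s=m$ and $t=m(f(X))$, apply \eqref{eq:comp} with $x'<x$, and let $x'\uparrow x$.
\end{proof}

\begin{Rem}[Comments on the bound]
For $\alpha\le1/4$, the supremum of $P(f(X)-m(f(X))\ge x)$ over all $f$ and all $\sigma$ of given mass is exactly $P(Z>m(Z)+x)$, whatever the dimension and the norm. In our normalization it equals $\frac12-g(m)x+O(x^2)$ as $x\to0$, so the lower range is linear. In general it is equivalent to $\s/(\alpha x^\alpha)$ as $x\to\infty$, and by \eqref{eq:easy} it is always at least
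$$1-\exp\Big(-\frac{\s}{\alpha\,(m(Z)+x)^\alpha}\Big).$$
For vectors of such an index, the bounds $e^{-cx^\alpha}$ of \cite[Prop.~4 and 5]{BH} can therefore be lowered to $P(Z>m(Z)+x)$, with no restriction on $x$, and no further.
\end{Rem}

\subsection{Upper range for the stable deviation}\label{sec:up}

For large deviations from the median, Lemma \ref{lem:two} is not needed. It is enough to know that all the curves start from the same point.

\begin{prop}\label{prop:up}
Let $X$ be an $\alpha$-stable vector in $\R^d$ with $\alpha\le1/2$, and let $f$ be $1$-Lipschitz. Then \eqref{eq:med} holds for every $x\ge10\,m(Z)$.
\end{prop}

\begin{proof}
Put $\kappa=g(m+x)/g(m)$ and $k(r)=g(r+x)-\kappa g(r)$. By Lemma \ref{lem:g}(i) and (iii),
\begin{align*}
\int_{-m}^mg(r+x)\,dr&\le g(m+x)\int_0^{2m}\Big(1-\frac v{11m}\Big)^{-3/2}dv\\
&=22\big(\sqrt{11/9}-1\big)\,m\,g(m+x)<2.322\,m\,g(m+x)<\frac\kappa2 .
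\end{align*}
Hence $\int_{-m}^mk<0$.

The logarithmic derivative of $g(r+x)/g(r)$ is $\lambda(r)-\lambda(r+x)$. By Lemma \ref{lem:g}(ii), it is nonpositive for $r\le s^*-x$, nonnegative for $r\ge s^*$, and nondecreasing in between. So this ratio is first nonincreasing and then nondecreasing. It equals $\kappa$ at $m$, and it is smaller than $\kappa$ somewhere on $(0,m)$, because $\int_{-m}^mk<0$. It follows that $k\ge0$ on $[m,\infty)$, and that on $(-m,m)$ the function $k$ is first nonnegative and then nonpositive. Therefore
\begin{equation}\label{eq:sign}
\int_a^mk\le0\qquad\text{for all }a\in[-m,m].
\end{equation}

Fix the curve $\gamma$, and let $\psi(r)=f(\gamma(r))-m(f(X))$. Since $|f(X)-f(0)|\le Z$, we have $|\psi(0)|\le m$. Extend $\psi$ to $[-m,0]$ by $\psi(r)=\psi(0)+r$. Then $\psi$ is $1$-Lipschitz and $\psi(-m)\le0$.

Let $O$ be the union of those components of $\{\psi>0\}$ on which $\psi$ reaches the value $x$. If $\psi(r)\ge x$, then $r-x$ belongs to $O$ or is one of its countably many left endpoints. Each component of $O$ has length at least $x>2m$, so $O\cap(-m,m)$ is empty or of the form $(a,m)$. By \eqref{eq:sign},
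$$P(\psi(Z)\ge x\mid\gamma)-\kappa P(\psi(Z)>0\mid\gamma)\le\int_Ok\le\int_m^\infty k=P(Z>m+x)-\frac\kappa2 .$$
Take expectations, and use $P(f(X)>m(f(X)))\le1/2$.
\end{proof}

\subsection{Full range for monotone functions}\label{sec:mon}

Call $f$ \emph{monotone} if $y\mapsto f(z+y\xi)$ is nondecreasing for every $z\in\R^d$ and every $\xi$ in the support of $\sigma$.

\begin{prop}\label{prop:mon}
Let $X$ be an $\alpha$-stable vector in $\R^d$ with $\alpha\le1/2$, and let $f$ be $1$-Lipschitz and monotone. Then $f(X)$ has the law of $\varphi(Z)$ for a nondecreasing $1$-Lipschitz function $\varphi$. Consequently, \eqref{eq:comp} holds for every $s>0$, and \eqref{eq:med} holds for every $x>0$.
\end{prop}

We adapt the semigroup proof, due to Bakry and Ledoux \cite{BL}, of Bobkov's Gaussian inequality \cite{Bob}. Let $I=g\circ G^{-1}$, with $I(0)=I(1)=0$, and let $I_a=a^{-1/\alpha}I$ be the corresponding function for $a^{1/\alpha}Z$. The Gaussian identity $II''=-1$ is replaced by the following variational inequality.

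\begin{lemma}\label{lem:var}
Let $a>0$. Let $v:[0,\infty)\to[0,1)$ be nonincreasing and Lipschitz, with $v_0=v(0)>0$, and suppose that its Lipschitz constant on some neighbourhood of $0$ is less than $I_a(v_0)$. Then
$$\int_0^\infty\Big\{\max\big(I_a(v),|v'|\big)-I_a(v_0)-I_a'(v_0)(v-v_0)\Big\}\ell(y)\,dy\ge\partial_aI_a(v_0).$$
\end{lemma}

\begin{proof}
A dilation of $y$ reduces the statement to $a=1$. Write $v_0=G(s)$, so that $I'(v_0)=-\lambda(s)$, and let $v^*(y)=G(s-y)$. By hypothesis, $v>v^*$ for small $y>0$. By \eqref{eq:inteq} and its derivative in $s$,
$$\int_0^\infty\big\{g(s-y)-g(s)+\lambda(s)(v^*-v_0)\big\}\ell(y)\,dy=-\frac{g(s)}\alpha=\partial_aI_a(v_0)\big|_{a=1}.$$
So we must show that $\int\Delta\,\ell\ge0$, where
$$\Delta(y)=\max(I(v),|v'|)-g(s-y)+\lambda(s)(v-v^*).$$
Since $\Delta(y)\ge-\mathrm{const}\cdot\min(y,1)$, the integral can be split over the set $\{v=v^*\}$, where $\Delta\ge0$, and over the components $(y_1,y_2)$ of its complement.

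Suppose that $v<v^*$ on $(y_1,y_2)$. Then $0<y_1<y_2\le s$, and $\Delta\ge(v^*-v)'-\lambda(s)(v^*-v)$. An integration by parts and Lemma \ref{lem:g}(i) give
$$\int_{y_1}^{y_2}\Delta\,\ell\ge\int_{y_1}^{y_2}(v^*-v)\Big(\frac{1+\alpha}y-\lambda(s)\Big)\ell(y)\,dy\ge0 .$$

Suppose now that $v>v^*$ on $(y_1,y_2)$, where $y_2\le\infty$. Write $v=G(\tau)$, so that $\tau$ is locally Lipschitz and $(s-y)_+<\tau(y)\le s$. If $s\le s^*$, then $g+\lambda(s)G$ is nondecreasing on $(-\infty,s]$, and $\Delta\ge0$. So let $s>s^*$, and put
$$N(y,r)=\frac1{g(r)}\int_y^\infty\ell(u)g(r-u)\,du,\qquad\Theta(y,r)=g(r)\,\partial_rN(y,r).$$
By the Mecke formula and Lemma \ref{lem:curve}, $N(y,r)=E[\#\{k:R_k(r)>y\}]$ for almost every $(y,r)$. Each $R_k$ is nondecreasing and $1$-Lipschitz, and $N$ is smooth. Hence $0\le\partial_rN\le-\partial_yN$, that is,
\begin{equation}\label{eq:Theta}
0\le\Theta(y,r)\le\ell(y)g(r-y).
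\end{equation}
Moreover, for $r\ge s$,
$$\partial_y\Theta=-\ell(y)\big[g'(r-y)+\lambda(r)g(r-y)\big]\ge-\ell(y)\big[g'(r-y)+\lambda(s)g(r-y)\big].$$
Let $\Psi(y)=\int_s^{y+\tau(y)}\Theta(y,r)\,dr$. Then, almost everywhere,
$$\Psi'\ge\Theta(y,y+\tau)(1+\tau')-\ell(y)\big[g(\tau)-g(s-y)+\lambda(s)(v-v^*)\big].$$
By \eqref{eq:Theta}, the first term is at least
$$-\ell(y)g(\tau)(|\tau'|-1)_+=\ell(y)\big[g(\tau)-\max(I(v),|v'|)\big].$$
Thus $\Delta\,\ell\ge-\Psi'$. By \eqref{eq:Theta} again, $0\le\Psi\le\ell\cdot(v-v^*)$, and the last function tends to $0$ at $y_2$. Hence $\int_{y_1}^{y_2}\Delta\,\ell\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mon}]
Let $(X_u)$ be the L\'evy process with $X_0=0$ and $X_1=X$. On bounded Lipschitz functions its generator is $\mathcal Ah(z)=\int(h(z+y)-h(z))\,\nu(dy)$. Fix $t\in\R$ and $\delta,\eta>0$, and let $G_\delta$, $g_\delta$ be the distribution function and density of $\delta^{1/\alpha}Z$. For $0\le u\le1$, define
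\begin{gather*}
M(u,z)=E\big[G_\delta(t-f(z+X_u))\big],\qquad D(u,z)=E\big[g_\delta(t-f(z+X_u))\big],\\
W=\big(I_{\delta+u}(M)-\eta-D\big)_+ .
\end{gather*}
Then $\partial_uM=\mathcal AM$, $\partial_uD=\mathcal AD$ and $W(0,\cdot)=0$. Since $D\ge0$ and $(I_a(v)-\eta)_+$ is Lipschitz on $[\delta,\delta+1]\times[0,1]$, the function $W$ is bounded and Lipschitz in $(u,z)$.

We claim that its left derivative in $u$ satisfies $\partial_u^-W\le\mathcal AW$. Where $W=0$, we have $\partial_u^-W\le0\le\mathcal AW$. Suppose that $W(u,z)>0$, and put $a=\delta+u$. For $\xi$ in the support of $\sigma$, the function $v(y)=M(u,z+y\xi)$ is nonincreasing, and $|v'(y)|\le D(u,z+y\xi)$ almost everywhere. As $D$ is continuous and $D(u,z)<I_a(v(0))$, Lemma \ref{lem:var} applies to $v$. Now
$$(W+D+\eta)(u,z+y\xi)\ge\max\big(I_a(v(y)),|v'(y)|\big)\quad\text{a.e.},$$
and the left-hand side equals $I_a(v(0))$ at $y=0$. Averaging Lemma \ref{lem:var} over $\xi$ with respect to $\sigma/c$, we get, at $(u,z)$,
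$$\mathcal A(W+D)\ge I_a'(M)\,\mathcal AM+(\partial_aI_a)(M)=\partial_u(W+D).$$
This proves the claim.

The continuous function $u\mapsto E[W(u,X_{1-u})]$ thus has left derivative $E[(\partial_u^-W-\mathcal AW)(u,X_{1-u})]\le0$, and it vanishes at $u=0$. Hence $W(1,0)=0$. Letting $\eta\to0$ gives
$$D(1,0)\ge I_{1+\delta}(M(1,0)).$$
As functions of $t$, $M(1,0)$ and $D(1,0)$ are the distribution function and the density of $f(X)+\delta^{1/\alpha}Z'$, with $Z'$ an independent copy of $Z$. So the increments of the quantile function of this variable are at most $(1+\delta)^{1/\alpha}$ times those of $G^{-1}$. Letting $\delta\to0$, the increments of the quantile function $q$ of $f(X)$ are at most those of $G^{-1}$. Take $\varphi=q\circ G$.
\end{proof}

\begin{Rem}[Independent coordinates]
Let $X$ have independent positive strictly $\alpha$-stable coordinates with arbitrary scales, where $\alpha\le1/2$, and use the $\ell^1$ norm, so that $Z=\|X\|_1$. The distance to a closed set $A$ with $A-\R_+^d\subset A$ is monotone. Hence, for $s,x>0$,
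$$P(X\in A)\ge P(\|X\|_1\le s)\quad\Longrightarrow\quad P(\mathrm{dist}(X,A)\le x)\ge P(\|X\|_1\le s+x).$$
Simplices therefore solve the isoperimetric problem among down-sets. This is a stable counterpart of the theorem of Bollob\'as and Leader \cite{BoL} on the weighted cube.
\end{Rem}

\section{Index $\alpha>1/2$, and functionals on Poisson space}\label{sec:neg}

The value $1/2$ in Propositions \ref{prop:main} and \ref{prop:mon} is a true threshold.

\begin{prop}\label{prop:neg}
Let $1/2<\alpha<1$. Let $X=(X_1,X_2)$ have independent coordinates with the law of $2^{-1/\alpha}Z$, and equip $\R^2$ with the $\ell^1$ norm. For every sufficiently large $s$, there is a monotone $1$-Lipschitz function $f$ for which \eqref{eq:comp} fails.
\end{prop}

\begin{proof}
Let $\tilde G$ and $\tilde g$ be the distribution function and density of $X_1$. By \eqref{eq:series}, as $s\to\infty$,
$$g(s)=\ell(s)\big(1+As^{-\alpha}+O(1/s)\big),\qquad\tilde g(s)=\tfrac12\ell(s)\big(1+\tfrac A2s^{-\alpha}+O(1/s)\big),$$
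where $A=-\Gamma(1+2\alpha)\sin(2\pi\alpha)/(2\pi c)$ is positive because $\alpha>1/2$. With $\chi(r)=(1-r)_+$,
$$\rho(s):=\frac{E[\chi(X_1)\tilde g(s-X_1)]}{g(s)}=\tfrac12E[\chi(X_1)]\big(1-\tfrac A2s^{-\alpha}+O(1/s)\big).$$
So, for each large $s$, there are $x>0$ and $r$ with $\rho(s)<r<\rho(s+x)$.

For $0<\varepsilon<1$, the function $f(z_1,z_2)=z_1+z_2+\varepsilon\chi(z_1)$ is monotone and $1$-Lipschitz. For $u>0$, Taylor's formula gives
\begin{align*}
P(f(X)\le u+\varepsilon r)&=E\big[\tilde G\big(u-X_1+\varepsilon(r-\chi(X_1))\big)\big]\\
&=G(u)+\varepsilon g(u)(r-\rho(u))+O(\varepsilon^2).
\end{align*}
Take $u=s$ and $u=s+x$, and put $t=s+\varepsilon r$. For small $\varepsilon$, we get $P(f(X)>t)<P(Z>s)$ and $P(f(X)>t+x)>P(Z>s+x)$.
\end{proof}

\begin{Rem}[No lower range on Poisson space]
The finite range bounds of \cite{BH} hold for every functional $F$ of the Poisson process such that adding a point $y$ changes $F$ by at most $\|y\|$. Proposition \ref{prop:main} does not extend to this class. Let $R=(\s/(\alpha\log2))^{1/\alpha}$, and let $F$ equal $R$ if some point has norm larger than $R$, and $0$ otherwise. Then $F$ belongs to the class, $0$ is a median of $F$, and $P(F\ge x)=1/2$ for all $0<x\le R$. Whatever the index, the trivial bound $1/2$ is thus optimal for such functionals at small $x$.
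\end{Rem}

\begin{Rem}[What remains open]
The restriction to $\alpha\le1/4$ for deviations from the median enters the proof of Proposition \ref{prop:main} only through \eqref{eq:num}. We expect \eqref{eq:med} to hold for all $x>0$ whenever $\alpha\le1/2$, but have not proved it. Proposition \ref{prop:neg} concerns high quantiles and the $\ell^1$ norm. It does not decide what happens for $\alpha>1/2$ at the median, or in the Euclidean norm.
\end{Rem}

\end{document}
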